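# The Price of Heterogeneous Inputs in Linear Regression from Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Sen, Kong, Das and Orlitsky [JSK+23] learn the regression vector of a sub-population from $\tilde O(d)$ batches of size two and a few medium-size batches. The sub-populations may have different input distributions, but their second-moment matrices must agree up to a constant factor $\kappa$. We ask what it costs to let $\kappa$ grow, and find that the answer is $d\min\{\kappa^2,d\}$ batches. We give (1) a polynomial-time algorithm using $\tilde O(d\kappa^2)$ batches, for any number of sub-populations; (2) a polynomial-time algorithm using $\tilde O(d^2)$ batches, with polylogarithmic dependence on $\kappa$, when the other sub-populations are few but otherwise arbitrary; (3) a matching lower bound for low-degree tests, with just two Gaussian sub-populations; and (4) an inefficient estimator using $\tilde O(d)$ batches for every $\kappa$. The cost is therefore computational.

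## 1 Introduction

When data come from many users, each user typically contributes too few samples to fit a model. If the users form sub-populations, their batches can be combined, although the memberships are unknown. For linear regression, [KSS+20] showed how to do this when every input is standard Gaussian. [JSK+23] allowed each sub-population its own unknown, heavy-tailed input distribution.

That result assumes $I\preceq\Sigma_i\preceq\kappa I$ for the input second moments of the sub-populations to be recovered, and $\Sigma_i\preceq\kappa I$ for the rest. It treats $\kappa$, there called $C_1$, as a constant. With a common input distribution this would be harmless, since one could whiten the pooled data. With different distributions, no change of coordinates need suit them all. If one group of users hardly varies a feature that another group varies freely, then $\kappa$ is large in every coordinate system. We ask how the data requirement grows with this disparity.

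### 1.1 Our Results

There are $k$ sub-populations, and the target supplies at least an $\alpha$ fraction of the small batches. As in [JSK+23], we also have one medium-size *reference batch* from the target. We call a batch of size two a *pair*.

**Theorem 1 (Informal).** *Fix $k\ge2$, $\alpha\le1/2$ and a small accuracy.*

1. *In polynomial time, $\tilde O(d\min\{\kappa^2,d\})$ pairs suffice. The reference batch needs $\tilde O(\kappa)$ samples if $\kappa\le\sqrt d$, and polylogarithmically many otherwise.*
2. *For low-degree tests, this number of pairs is optimal up to logarithmic factors.*
3. *With unlimited computation, $\tilde O(d)$ pairs suffice for every $\kappa$.*

For $\kappa\ge\sqrt d$ we also determine the effect of longer batches. With batches of size $2m\le2d$, the threshold is $\tilde\Theta(d^2/m^2)$ batches.

### 1.2 Comparison to Prior Work

The closest algorithm is that of [JSK+23]. Its analysis (Appendix H there) needs an internal accuracy of order $\kappa^{-3/2}$ and fresh data in each of $\tilde\Theta(\kappa)$ steps. This amounts to $\tilde O(d\kappa^7/\alpha^2)$ pairs and medium batches of size at least $\kappa^4$. Beyond $\kappa\approx d^{1/4}$, one such batch could solve the problem alone.

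For constant $\kappa$ we do not improve on that work. It can use about $\sqrt k$ medium batches of size $\sqrt k$ from the target, whereas we use one of size about $k$.

Other algorithms for batches assume standard Gaussian inputs [KSS+20], bounded condition number [DJKS22], or identity second moment [DKK+25]. The recent polynomial-time algorithms for mixed linear regression without batches [DK25, CQW26] also assume standard Gaussian inputs.

The closest lower bound is due to Adil, Błasiok, Chen and Sridharan [ABCS26]. For regression from single samples with an $\varepsilon$ fraction of adversarial outliers, they prove a low-degree bound of $\tilde\Omega(\varepsilon^2\min\{d\kappa^2,d^2\})$. They leave open whether an algorithm matches it for $\kappa\le\sqrt d$. Our instance uses a hidden direction of low variance, as do [ABCS26, DKS19]. It shows that the barrier exists without outliers, and that it survives both batching and trusted samples. Our algorithms meet this barrier in the batch model. They do not settle the adversarial question.

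### 1.3 Techniques and Organization

For moderate $\kappa$ we keep the clipped gradients and the subspace estimate of [JSK+23]. We prove that this estimate is accurate at all points of a ball simultaneously, using only second moments. The same pairs can then serve every step of a stochastic descent that spends one reference sample per step.

For large $\kappa$ we learn the target's second-moment matrix multiplicatively, although the reference batch is far smaller than $d$. The $k$ matrices span a space of dimension at most $k$. We use the small batches to find $\tilde O(k)$ bilinear measurements that determine the target's matrix in spectral norm. Reaching $d^2$ batches also requires a filter that controls rare sub-populations with very large inputs.

Section 2 states the results and Section 3 describes the algorithms. Appendix A credits further tools, and Appendices B–G contain the proofs.

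## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

Let $\mathcal D_0,\dots,\mathcal D_{k-1}$ be distributions on $\mathbb R^d\times\mathbb R$ with weights $p_i$, where $p_0\ge\alpha$. Each small batch independently draws a hidden index $i\sim p$ and consists of i.i.d. samples from $\mathcal D_i$. The reference batch consists of $n_*$ i.i.d. samples from $\mathcal D_0$. If no reference batch is designated, one can try randomly chosen medium batches and output a list, as in [JSK+23].

### 2.2 Notation

We write $\mathbb E_i$ for expectation under $\mathcal D_i$. Let $\Sigma_i=\mathbb E_i[xx^\top]$, $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\operatorname{sym}(X)=(X+X^\top)/2$. Matrix norms are spectral. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $\kappa$, $M/\sigma$ and $1/\delta$. Running time counts real arithmetic operations and eigendecompositions.

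### 2.3 Data Distributions

The target satisfies the following assumptions, where $C\ge1$ is a constant.

- **(A1)** $\mathbb E_0(u\cdot x)^4\le C\|u\|_{\Sigma_0}^4$ for all $u$.
- **(A2)** $I\preceq\Sigma_0\preceq\kappa I$.
- **(A3)** $y=w_0\cdot x+\eta$ with $\|w_0\|\le M$. Given $x$, the noise $\eta$ is symmetric with second moment at most $\sigma^2$.

Only our first algorithm assumes anything about the other distributions:

- **(B)** $\|\Sigma_i\|\le\kappa$ for all $i$.

All four conditions are assumed in [JSK+23]. The bounds $k,\alpha,\kappa,C,M$ and $\sigma>0$ are known. An estimate is *$\epsilon$-accurate* if $\|\hat w-w_0\|_{\Sigma_0}\le\epsilon\sigma$. This bounds both the excess prediction error and the Euclidean error. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

### 2.4 Main Results

#### 2.4.1 Estimating regression vectors

**Theorem 2.** *Assume (A1)–(A3) and (B), and allow $k=\infty$. Given*
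$$\tilde O\Big(\frac{d\kappa^2}{\alpha^2\epsilon^4}\Big)\text{ pairs}\quad\text{and}\quad n_*=\tilde O\Big(\frac{\kappa}{\epsilon^2}\min\Big\{k,\frac{\kappa}{\alpha\epsilon^2}\Big\}\Big),$$
*a polynomial-time algorithm returns an $\epsilon$-accurate estimate with probability $1-\delta$.*

**Theorem 3.** *Assume (A1)–(A3), and let the other $k-1$ distributions and their weights be arbitrary. Let $1\le m\le d$. Given*
$$\tilde O(d^2/m^2)\cdot\operatorname{poly}(k/(\alpha\epsilon))\text{ batches of size }2m\quad\text{and}\quad n_*=\tilde O(k/\epsilon^2),$$
*a polynomial-time algorithm returns, with probability $1-\delta$, an $\epsilon$-accurate estimate and a matrix $B$ with $\Sigma_0\preceq B\preceq(1+\epsilon)\Sigma_0$.*

#### 2.4.2 A computational barrier

The next theorem concerns low-degree polynomial tests, a standard but restricted model of efficient computation [KWB19].

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $\kappa\ge2$, $\alpha\le1/2$, $\epsilon\le1/4$ and $\sigma=1$. There are an instance $\mathbb Q$ with $w_0=0$ and a random instance $\mathbb P$ with $\|w_0\|=3\epsilon$. Each consists of two Gaussian linear models satisfying (A1)–(A3) and (B).*

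*Let the small batches have sizes $n_b$, and let $n_{\max}$ be the largest batch size, including $n_*$. If*
$$K:=n_{\max}+2\alpha\Big(\sum_b n_b^2\Big)^{1/2}\le\frac cD\min\Big\{\frac{\kappa\sqrt d}{\epsilon^2},\,d\Big\},$$
*then every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le0.1\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

An $\epsilon$-accurate estimate distinguishes the instances by its norm. For pairs and polylogarithmic $D$, the barrier lies at $\tilde\Omega(\alpha^{-2}\min\{d\kappa^2/\epsilon^4,d^2\})$. When $\kappa\le\epsilon^2\sqrt d$, this matches Theorem 2 in all of $d,\kappa,\alpha,\epsilon$. For larger $\kappa$, Theorem 4 matches Theorem 3 in $d$ and $m$. In both cases it permits a much larger reference batch than the algorithms need for fixed $k$ and $\epsilon$.

**Theorem 5.** *Assume only (A1) and (A3). Given $\tilde O(d)\operatorname{poly}(k/(\alpha\epsilon))$ pairs and $n_*=\tilde O(k/\epsilon^8)$, an inefficient estimator is $\epsilon$-accurate with probability $1-\delta$. Neither bound depends on $\kappa$.*

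## 3 Algorithms for recovering regression vectors

**Clipping and subspace estimation.** Let $\psi_\tau$ clip a real number to $[-\tau,\tau]$. The clipped gradient of a sample is $g(w)=\psi_\tau(w\cdot x-y)x$, with means $\mu_i(w)=\mathbb E_i\,g(w)$. Let $\hat A(w)$ be the average over pairs of $\operatorname{sym}(g(w)g'(w)^\top)$, where the prime marks the second sample. Its expectation is $A(w)=\sum_ip_i\mu_i\mu_i^\top$.

For any symmetric $\hat A$ and any $A\succeq0$, let $P$ project onto the top $\ell$ eigenvectors of $\hat A$, or onto all of them if $\ell\ge d$. Weyl's inequality gives
$$\|(I-P)A(I-P)\|\le\lambda_{\ell+1}(A)+2\|\hat A-A\|,\tag{1}$$
where eigenvalues beyond the $d$-th are zero. For $A=A(w)$ the left side is at least $\alpha\|(I-P)\mu_0(w)\|^2$. This step is from [JSK+23].

**Descent.** The reference batch is used only inside these subspaces.

> **Algorithm 1: ProjectedDescent**
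>
> Set $w=0$ and $s=\max\{M,2\sigma\}$. While $s>\epsilon\sigma$, run the following epoch. Then return $w$.
>
> 1. Let $\mathcal W$ be the ball of radius $s$ around $w^{(1)}=w$. Set $\tau=4\sqrt C\max\{s,\sigma\}$, $\beta=s/150$, $\nu=\tau^2\kappa\ell/\beta$ and $T=\lceil(\nu/\beta)(1+3\log(1/\delta))\rceil$.
> 2. For $t=1,\dots,T$, obtain from the small batches a projection $P$ of rank at most $\ell$ for the point $w^{(t)}$. Let $h_t$ be $Pg(w^{(t)})$ on a new reference sample, shortened to length $\nu$ if it is longer. Let $w^{(t+1)}$ be the point of $\mathcal W$ nearest to $w^{(t)}-(s/\nu)h_t$.
> 3. Set $w=\frac1T\sum_{t\le T}w^{(t)}$ and halve $s$.

For Theorem 2 we compute $P$ from $\hat A(w^{(t)})$, using the same pairs throughout an epoch. For Theorem 3 we first learn $\Sigma_0$ and whiten. The main step is to estimate $\Sigma_0$ additively when $\Sigma_0\preceq I$.

**Filtering.** Split each small batch into two *blocks* of $m$ samples. A *filter* assigns weights $\omega_1,\dots,\omega_m\in[0,1]$ as a function of a block's inputs. Put
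$$Z=\frac1m\sum_j\omega_jx_jx_j^\top,\qquad\Gamma_i=\mathbb E_iZ.$$
The two blocks give $Z$ and $Z'$, which are independent given $i$. Hence, for symmetric $X$,
$$\mathcal K(X):=\mathbb E\operatorname{sym}(ZXZ')=\sum_ip_i\Gamma_iX\Gamma_i.$$
The variance of this statistic is governed by $\sum_ip_i\|\Gamma_i\|^2$. This can be of order $d$ even when $\sum_ip_i\Gamma_i\preceq I$. Appendix C learns a filter that makes it independent of $d$ and barely changes the target.

**Choosing measurements.** A *probe* consists of two unit vectors $(a,b)$ and measures $a^\top\Gamma_ib$. Given probes $(a_j,b_j)$ and $\lambda>0$, define
$$H_j=\mathbb E[(a_j^\top Zb_j)Z'],\qquad G_{jl}=a_l^\top H_jb_l,$$
$$U_j=\sum_l[(\lambda I+G)^{-1}]_{jl}H_l,\qquad V=\mathcal K(I)-\sum_jU_jH_j.$$
The matrices $U_j$ are the ridge regression coefficients of $\Gamma_i$ on its measurements, and $V$ records what remains unexplained. Hats below denote estimates from fresh small batches.

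> **Algorithm 2: CovEst**
>
> 1. Learn a filter, and start with no probes.
> 2. While $\lambda_{\max}(\hat V)>3\lambda$, let $a$ be a top eigenvector of $\hat V$. Add a probe $(a,b)$ for each of the top $\min\{k,d\}$ eigenvectors $b$ of $\hat{\mathcal K}(aa^\top)$.
> 3. Let $\mathcal T(X)=\sum_j(a_j^\top Xb_j)\hat U_j$. Return a robust estimate of the mean of $\mathcal T(xx^\top)$ from the reference samples.

## 4 Conclusion

Disparity between input distributions raises the number of pairs needed by our algorithms and by low-degree tests to $d\kappa^2$, and the growth stops at $d^2$. Statistically it costs nothing. We have not optimized the polynomial in Theorem 3. We also do not know whether $\tilde O(d\kappa^2)\operatorname{poly}(k)$ pairs suffice in polynomial time with a reference batch whose size is polylogarithmic in $\kappa$.

## Appendix A. Other related work

**Optimization and heavy tails.** Clipped stochastic descent with restarts appears in [NNTJ19]. Controlling tails uniformly by contraction follows [LM19].

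**Filtering and preconditioning.** Removing points to bound second moments in all directions is studied in [DV04], and matrix-exponential outlier scores in [DHL19]. We turn additive covariance estimates into multiplicative ones by recursive preconditioning, as in [KLSU19].

**Spanning sets.** Determinant doubling is familiar from barycentric spanners [AK04]. For Gaussian mixtures, [CKS24] approximate the span of the covariances and then enumerate a net of size exponential in $k$.

## Appendix B. Proof of Theorem 2

Here and below, each probabilistic statement is used polynomially many times. Dividing $\delta$ by that number affects only logarithmic factors. We write $\mathbb E^t$ for expectation given everything before step $t$.

**Lemma 6.** *Suppose that $w_0\in\mathcal W$, and that every projection in an epoch satisfies $\|(I-P)\mu_0(w^{(t)})\|\le\beta$. With probability $1-\delta$, the epoch ends with $\|w-w_0\|_{\Sigma_0}\le s/2$.*

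*Proof.* Let $F(w)=\mathbb E_0\int_0^{w\cdot x-y}\psi_\tau$ be the Huber risk. It is convex, with gradient $\mu_0$. Put $a=(w-w_0)\cdot x$, and suppose $r=\|w-w_0\|_{\Sigma_0}\le s$. Symmetry gives $\mu_0(w_0)=0$, and $\psi_\tau'=1$ on $(-\tau,\tau)$. Therefore
$$F(w)-F(w_0)\ge\tfrac12\mathbb E_0\big[a^2\mathbf 1\{|a|,|\eta|\le\tau/2\}\big]\ge\tfrac12\Big(r^2-\frac{4Cr^4}{\tau^2}-\frac{4\sigma^2r^2}{\tau^2}\Big)\ge\frac{r^2}4.$$
By convexity, it suffices to show that the output has excess risk below $s^2/16$.

We have $\mathbb E^t\|Pg\|^2\le\tau^2\kappa\ell=\nu\beta$. Shortening thus changes the mean by at most $\beta$, so $\|\mathbb E^th_t-\mu_0(w^{(t)})\|\le2\beta$. Let
$$X_t=h_t\cdot(w^{(t)}-w_0)-\frac{s}{2\nu}\|h_t\|^2.$$
Step $t$ decreases the squared distance to $w_0$ by at least $2sX_t/\nu$, so $\sum_tX_t\le s\nu/2$. Convexity gives
$$\mathbb E^tX_t\ge F(w^{(t)})-F(w_0)-4.5s\beta.$$

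Also $|X_t|\le3s\|h_t\|\le3s\nu$. Apply $e^{-z}\le1-z+z^2$ to $z=X_t/(3s\nu)$, and apply Markov's inequality to the resulting supermartingale. With probability $1-\delta$,
$$\sum_t\mathbb E^tX_t\le s\nu/2+3s\beta T+3s\nu\log(1/\delta)\le4s\beta T.$$
The average iterate therefore has excess risk at most $8.5s\beta<s^2/16$. ∎

Since $\Sigma_0\succeq I$, the next ball again contains $w_0$. Moreover, $\tau/\beta=O(1/\epsilon)$ in every epoch. Given such projections, Algorithm 1 is therefore $\epsilon$-accurate with $n_*=\tilde O(\kappa\ell/\epsilon^2)$.

**Lemma 7.** *Assume (B), and that $\|x\|^2\le R=O(d\kappa)$ always. For $\theta\in(0,1]$, with $N=\tilde O(d\kappa^2/\theta^2)$ pairs and probability $1-\delta$,*
$$\sup_{w\in\mathcal W}\|\hat A(w)-A(w)\|=O(\theta\tau^2).$$

*Proof.* For a unit vector $u$, the quantity $u^\top\hat A(w)u/\tau^2$ is the empirical mean of $q_w\xi_u$, where
$$q_w=\psi_\tau(w\cdot x-y)\,\psi_\tau(w\cdot x'-y')/\tau^2,\qquad\xi_u=(u\cdot x)(u\cdot x').$$
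Here $|q_w|\le1$. Independence within a pair gives $\mathbb E\xi_u^2=\sum_ip_i(u^\top\Sigma_iu)^2\le\kappa^2$. We split $\xi_u$ at level $h=\kappa^2/\theta$.

The variable $q_w\psi_h(\xi_u)$ is bounded by $h$ and has second moment at most $\kappa^2$. By Bernstein's inequality, its empirical mean deviates by more than $\theta$ with probability at most $2e^{-\Omega(N\theta^2/\kappa^2)}$. It is $\operatorname{poly}(d\kappa)$-Lipschitz in $(w/\tau,u)$, and $\mathcal W$ has radius at most $\tau$. A net of size $e^{\tilde O(d)}$ thus bounds all these deviations by $O(\theta)$.

The remainder is at most $\varphi(\xi_u)=(|\xi_u|-h)_+$ in absolute value. This bound does not involve $w$, and its mean is at most $\kappa^2/h=\theta$. Let $Y$ be the supremum over $u$ of its empirical mean. Since $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, symmetrization and contraction [BLM13, Ch. 11] give, for random signs $\varepsilon_b$,
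$$\mathbb EY\le\theta+4\,\mathbb E\Big\|\frac1N\sum_b\varepsilon_b\operatorname{sym}(x_bx_b'^\top)\Big\|\le\theta+\tilde O\Big(\sqrt{\frac{R\kappa}N}+\frac RN\Big)=O(\theta).$$
The second step is matrix Bernstein [Tro15], with $\mathbb E[\operatorname{sym}(xx'^\top)^2]\preceq R\kappa I$.

Finally, $NY/R$ is a supremum of sums of independent $[0,1]$-valued terms, so it is self-bounding. By [BLM13, Thm. 6.12], with probability $1-\delta$ we have $Y\le2\mathbb EY+O(R\log(1/\delta)/N)=O(\theta)$. ∎

*Proof of Theorem 2.* Replace every sample with $\|x\|^2>4Cd\kappa$ by $(0,0)$. Under $\mathcal D_0$ this happens with probability at most $1/(4C)$. By (A1) and Cauchy–Schwarz, the new second moment lies between $\Sigma_0/2$ and $\Sigma_0$. After multiplying the inputs by $\sqrt2$, all assumptions hold with $4C$ and $2\kappa$, and the error norm changes by a factor of at most $\sqrt2$.

Since $\|\mu_i\|^2=O(\tau^2\kappa)$, we have $\lambda_{\ell+1}(A)=O(\tau^2\kappa/\ell)$. This eigenvalue is zero if $\ell\ge k$. Take $\ell=\min\{k,O(\kappa/(\alpha\epsilon^2))\}$, and let $\theta$ be a small multiple of $\alpha\epsilon^2$. With fresh pairs for each epoch, (1) and Lemma 7 supply the projections required by Lemma 6. ∎

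## Appendix C. Learning the filter

**Lemma 8.** *Let $Y_1,\dots,Y_T$ be an adapted sequence of symmetric $d\times d$ matrices with $\|Y_t\|\le1/2$. Put $S_t=\sum_{r\le t}(Y_r+Y_r^2)$ and $\rho_t=e^{S_{t-1}}/\operatorname{Tr}e^{S_{t-1}}$. With probability $1-2\delta$,*
$$\lambda_{\max}\Big(\sum_t\mathbb E^tY_t\Big)\le\sum_tc_t+2\log\frac d\delta,\qquad\text{where }c_t=\operatorname{Tr}\big(\rho_t\,\mathbb E^t[Y_t+4Y_t^2]\big).$$

*Proof.* For $|y|\le1/2$ we have $e^{y+y^2}\le1+y+4y^2$ and $e^{-y-y^2}\le1-y$. By the first bound and the Golden–Thompson inequality, $e^{-\sum_{r\le t}c_r}\operatorname{Tr}e^{S_t}$ is a supermartingale.

Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\log\mathbb Ee^X}$ for fixed $H$ [Tro15]. With the second bound, this makes $\operatorname{Tr}\exp(\sum_{r\le t}\mathbb E^rY_r-S_t)$ a supermartingale.

Both start at $d$. Apply Markov's inequality to each, and add the two resulting bounds on largest eigenvalues. ∎

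We also need a variance bound. Suppose $\|Z\|\le R$ always, so that $\mathbb E_iZ^2\preceq R\Gamma_i$. Every matrix $Y$ satisfies $\operatorname{sym}(Y)^2\preceq(YY^\top+Y^\top Y)/2$. Hence, for $0\preceq X\preceq I$,
$$\mathbb E[\operatorname{sym}(ZXZ')^2]\preceq\mathbb E[ZXZ'^2XZ]\preceq R^2\sum_ip_i\|\Gamma_i\|\Gamma_i.\tag{2}$$
The right side also bounds $\mathbb E[(a^\top Zb)^2Z'^2]$ for unit vectors $a,b$.

**Lemma 9.** *Suppose $\Sigma_0\preceq I$. Let $L\ge1$ and $R=3L^2(d/m)\log(2d)$. From $\tilde O(R^2)$ batches we can efficiently construct a filter such that, with probability $1-4\delta$,*

1. *$\|Z\|\le R$ always;*
2. *$\mathbb E_0[1-\omega_j]\le4/L$ for every $j$;*
3. *$\sum_ip_i\|\Gamma_i\|^2\le v:=13k^2L^2$.*

*Proof.* First give weight zero to samples with $\|x\|^2>Ld$. The matrix Chernoff bound [Tro15, Thm. 5.1.1] then gives $\mathbb E_0\|Z\|\le2+(Ld/m)\log d\le R/L$. Next give weight zero to blocks with $\|Z\|>R$. Each of these steps removes at most $1/L$ of the target's weight.

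We now make two passes, each over $T=\lceil4R^2\log(d/\delta)\rceil$ fresh batches. In a pass, $\rho_t$ is as in Lemma 8, and
$$\chi_t(Z)=\mathbf 1\{\operatorname{Tr}(\rho_tZ)\le L\},\qquad\Gamma_{it}=\mathbb E_i[\chi_t(Z)Z].$$
After the pass, the filter's weights are multiplied by $\frac1T\sum_t\chi_t(Z)$. Thus $\Gamma_i$ becomes $\frac1T\sum_t\Gamma_{it}$. Since $\mathbb E_0Z\preceq I$, Markov's inequality shows that a pass removes at most $1/L$ of the target's weight. This proves claims 1 and 2. Note also that $\operatorname{Tr}(\rho_t\Gamma_{it})\le L$ for every $i$, however small $p_i$ is.

*First pass.* Take $Y_t=\chi_t(Z)Z/(2R)$ on the $t$-th batch. Then $Y_t+4Y_t^2\preceq3Y_t$, so $c_t\le3L/(2R)$. Lemma 8 gives $\sum_ip_i\Gamma_i\preceq4LI$ after the pass. In particular, $p_i\|\Gamma_i\|\le4L$ for each $i$.

*Second pass.* Take $Y_t=\chi_t(Z)\chi_t(Z')\operatorname{sym}(ZZ')/(2R^2)$, so that $\mathbb E^tY_t=\sum_ip_i\Gamma_{it}^2/(2R^2)$. By (2) and the first pass,
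$$c_t\le\frac3{2R^2}\sum_ip_i\|\Gamma_{it}\|\operatorname{Tr}(\rho_t\Gamma_{it})\le\frac{12kL^2}{2R^2}.$$
Lemma 8 gives $\frac1T\sum_t\sum_ip_i\Gamma_{it}^2\preceq13kL^2I$. The matrix square is operator convex, so $\sum_ip_i\Gamma_i^2\preceq13kL^2I$ after the pass. Each $p_i\|\Gamma_i\|^2$ is therefore at most $13kL^2$, and summing proves claim 3. ∎

## Appendix D. Covariance estimation

**Lemma 10.** *Assume (A1) and $\Sigma_0\preceq I$, and let $\gamma\in(0,1]$. Given $\tilde O(d^2/m^2)\operatorname{poly}(k/(\alpha\gamma))$ batches and $\tilde O(k/\gamma^2)$ reference samples, Algorithm 2 estimates $\Sigma_0$ within $O(\gamma)$ with probability $1-\delta$.*

*Proof.* Set $\lambda=\alpha\gamma^2$, and let $J$ be a sufficiently large multiple of $k\log(2+v/\lambda)$. Since $J$ is logarithmic in $L$, we can choose $L=\operatorname{poly}(k/(\alpha\gamma))$ with $L\ge CJ/\gamma^2$. Lemma 9, (A1) and Cauchy–Schwarz give
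$$\|\Sigma_0-\Gamma_0\|\le2\sqrt{C/L}\le2\gamma/\sqrt J.\tag{3}$$

*Estimates from small batches.* By (2), each of $\mathcal K(I)$, $\mathcal K(aa^\top)$ and $H_j$ is the mean of a random matrix with norm at most $R^2$ and second moment at most $R^2vI$. By matrix Bernstein, $\tilde O(R^2v/\theta^2)$ fresh batches estimate it within $\theta\le1$.

During the first $J$ rounds there are at most $kJ$ probes. Also $\|H_j\|\le v$ and $\|(\lambda I+G)^{-1}\|\le1/\lambda$. Errors in the formulas for $U_j$ and $V$ therefore grow only by a factor $\operatorname{poly}(kJv/\lambda)$, independent of $d$. Symmetrizing the estimates and taking $1/\theta=\operatorname{poly}(k/(\alpha\gamma))$, we may assume
$$\|\hat V-V\|\le\lambda,\qquad\|\hat{\mathcal K}(aa^\top)-\mathcal K(aa^\top)\|\le\frac\lambda{2k},\qquad\|\hat U_j-U_j\|\le\frac\gamma{kJ}.$$

*Reformulation in $\mathbb R^k$.* Let $\phi_{ab}=(\sqrt{p_i}\,a^\top\Gamma_ib)_i$. Let $\Phi$ have one such column for each probe, so that $G=\Phi^\top\Phi$. Put
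$$Q=(I+\Phi\Phi^\top/\lambda)^{-1},\qquad\Theta=\Phi(\lambda I+G)^{-1}.$$
The singular value decomposition of $\Phi$ shows that
$$\Theta\Phi^\top=I-Q,\qquad\Theta\Theta^\top\preceq Q/\lambda,\qquad Q^2\preceq Q\preceq I.\tag{4}$$

For $h\in\mathbb R^k$ and $X\in\mathbb R^{k\times k}$, define
$$\Gamma[h]=\sum_ih_i\sqrt{p_i}\,\Gamma_i,\qquad\Psi(X)=\sum_{i,i'}X_{ii'}\sqrt{p_ip_{i'}}\,\Gamma_i\Gamma_{i'}.$$
Since $\Psi(hh^\top)=\Gamma[h]^2$, the map $\Psi$ preserves the semidefinite order. Writing $\Phi_j,\Theta_j$ for columns, we have $H_j=\Gamma[\Phi_j]$, $U_j=\Gamma[\Theta_j]$ and $V=\Psi(Q)$.

*The loop stops within $J$ rounds.* In each round $a^\top Va\ge2\lambda$. Summing over a full eigenbasis of $\hat{\mathcal K}(aa^\top)$ gives
$$\sum_b\phi_{ab}^\top Q\phi_{ab}=a^\top Va.$$
Each term is at most $\|\phi_{ab}\|^2=b^\top\mathcal K(aa^\top)b$. The matrix $\mathcal K(aa^\top)$ has rank at most $k$. By (1), its compression to the unselected eigenvectors has norm at most $\lambda/k$, and hence trace at most $\lambda$. The selected probes thus contribute at least $\lambda$ to the sum.

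If $\Phi_+$ holds the new columns, the round multiplies $\det Q^{-1}$ by $\det(I+\Phi_+^\top Q\Phi_+/\lambda)\ge2$. It increases $\operatorname{Tr}\Phi\Phi^\top$ by at most $\sum_ip_i\|\Gamma_ia\|^2\le v$. After $r$ rounds, $2^r\le(1+rv/(k\lambda))^k$, which forces $r\le J$.

*The probes determine $\Sigma_0$.* At termination $V\preceq4\lambda I$. By (4),
$$\sum_jU_j^2=\Psi(\Theta\Theta^\top)\preceq4I,\qquad\text{and so}\qquad\sum_j\hat U_j^2\preceq10I.$$
Consequently, every random or fixed coefficient vector $f$ satisfies
$$\mathbb E\Big(\sum_jf_j\hat U_j\Big)^2\preceq10\,\|\mathbb Eff^\top\|\,I.\tag{5}$$

The measurements of $\Gamma_0$ form the vector $\Phi^\top e_0/\sqrt{p_0}$, where $e_0$ is the target's coordinate vector. Therefore
$$\Gamma_0-\sum_j(a_j^\top\Gamma_0b_j)U_j=\Gamma[Qe_0]/\sqrt{p_0}.$$
Since $Qe_0e_0^\top Q\preceq Q$, the square of this matrix is at most $V/\alpha\preceq4\gamma^2I$. Hence $\|\mathcal T(\Gamma_0)-\Gamma_0\|\le3\gamma$.

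Within a round the vectors $b$ are orthonormal, so $\sum_j(a_j^\top Xb_j)^2\le J\|X\|^2$. By (5), $\|\mathcal T(X)\|\le\sqrt{10J}\|X\|$. Together with (3), this gives $\|\mathcal T(\Sigma_0)-\Sigma_0\|=O(\gamma)$.

*Estimate from the reference batch.* Let $f_j=(a_j\cdot x)(b_j\cdot x)$ with $x$ drawn from $\mathcal D_0$. For a unit vector $z$, grouping by rounds gives
$$z\cdot f=\sum_r(a^{(r)}\cdot x)(b^{(r)}\cdot x),\qquad\text{with }\|a^{(r)}\|=1\text{ and }\sum_r\|b^{(r)}\|^2=1.$$
By (A1), its $L^2$ norm is at most $\sqrt C\sum_r\|b^{(r)}\|\le\sqrt{CJ}$. So (5) yields $\mathbb E_0[\mathcal T(xx^\top)^2]\preceq10CJ\,I$.

Given $n$ i.i.d. symmetric matrices with $\|\mathbb EX^2\|\le s^2$, the efficient estimator of [Min18] finds their mean within $s\sqrt{2\log(2d/\delta)/n}$ with probability $1-\delta$. Thus $\tilde O(J/\gamma^2)$ reference samples estimate $\mathcal T(\Sigma_0)$ within $\gamma$. ∎

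## Appendix E. Proof of Theorem 3

**Preconditioning.** Start with $B=\kappa I\succeq\Sigma_0$. Apply Lemma 10 to the inputs $B^{-1/2}x$, obtaining an estimate $\hat\Sigma$ with error at most $\epsilon/8$. Then
$$B'=B^{1/2}\big(\hat\Sigma+\tfrac\epsilon8I\big)B^{1/2}\quad\text{satisfies}\quad\Sigma_0\preceq B'\preceq\Sigma_0+\tfrac\epsilon4B.$$
Repeat this with fresh data. After $r=\lceil\log_4\kappa\rceil+1$ rounds,
$$\Sigma_0\preceq B\preceq\frac{\Sigma_0}{1-\epsilon/4}+(\epsilon/4)^r\kappa I\preceq(1+\epsilon)\Sigma_0.$$

**Regression.** Whiten by $B$, learn a filter with $L$ a large multiple of $1/\epsilon^2$, and then multiply the inputs by $\sqrt2$. Now $I\preceq\Sigma_0\preceq2I$, $\|Z\|\le2R$ and $\|w_0\|\le\sqrt\kappa M$. These changes of coordinates preserve $\epsilon$-accuracy. Run Algorithm 1 with condition number 2 and $\ell=k$.

To obtain $P$, replace $g$ in the definition of $\hat A$ by the block gradient $\tilde g=\frac1m\sum_j\omega_jg_j$. By Cauchy–Schwarz,
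$$\|\tilde g\|^2\le\tau^2\|Z\|\le2R\tau^2,\qquad\|\mathbb E_0\tilde g-\mu_0\|\le\tau\sqrt{8/L}\le\beta/2.$$
By matrix Bernstein, $\tilde O(R^2/(\alpha^2\epsilon^4))$ fresh batches estimate $\sum_ip_i(\mathbb E_i\tilde g)(\mathbb E_i\tilde g)^\top$ within $\alpha\beta^2/8$. This matrix has rank at most $k$, so (1) gives $\|(I-P)\mathbb E_0\tilde g\|\le\beta/2$.

Lemma 6 therefore applies. There are $\tilde O(k/\epsilon^2)$ steps, each using one reference sample, and $R^2=\tilde O(d^2/m^2)\operatorname{poly}(1/\epsilon)$. This gives the stated totals. ∎

## Appendix F. Proof of Theorem 4

**The instances.** Write $z=(\sqrt{2/\kappa}\,x,\,y)$, and let $e$ be the last coordinate vector. Under $\mathbb Q$, every $z$ is standard Gaussian.

Under $\mathbb P$, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, padded with a zero, and put
$$\Delta_u=-(1-2/\kappa)uu^\top+r(ue^\top+eu^\top),\qquad r=3\epsilon\sqrt{2/\kappa}.$$
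The two sub-populations have $z\sim N(0,I+t\Delta_u)$. The target has $t=1$ and weight $\alpha$. The other has $t=-\alpha/(1-\alpha)$.

Both covariances are positive definite because $3\epsilon<1$, and both satisfy $I\preceq\Sigma_i\preceq\kappa I$. The target has $w_0=3\epsilon u$ and noise variance $1-9\epsilon^2$. For a small batch, $\mathbb Et=0$ and $|\mathbb Et^j|\le2\alpha$ for all $j\ge2$.

**Hermite expansion.** Let $h_\iota$ be the orthonormal Hermite polynomials in all the data. It suffices to show
$$\mathrm{Adv}^2:=\sum_{1\le|\iota|\le D}(\mathbb E_{\mathbb P}h_\iota)^2\le0.01.$$

For single samples $z\sim N(0,I+\Delta)$ and $z'\sim N(0,I+\Delta')$, we have the identity of formal power series
$$\sum_\iota\theta^{|\iota|/2}\,\mathbb Eh_\iota(z)\,\mathbb Eh_\iota(z')=\det(I-\theta\Delta\Delta')^{-1/2}.$$
Indeed, the Hermite generating function has mean $e^{s^\top\Delta s/2}$. So $\mathbb Eh_\iota(z)$ vanishes for odd $|\iota|$, and is otherwise homogeneous of degree $|\iota|/2$ in $\Delta$. For small $\Delta,\Delta'$, Parseval's identity equates the sum at $\theta=1$ with the inner product of the two likelihood ratios. That Gaussian integral equals $\det(I-\Delta\Delta')^{-1/2}$.

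Take independent copies of all hidden variables. Then $\mathrm{Adv}^2$ is the sum of the coefficients of $\theta,\dots,\theta^{\lfloor D/2\rfloor}$ in
$$\mathbb E_{u,u'}\Big[\det(I-\theta\Delta_u\Delta_{u'})^{-n_*/2}\prod_b\mathbb E_{t,t'}\det(I-\theta tt'\Delta_u\Delta_{u'})^{-n_b/2}\Big].\tag{6}$$

**Bounding the coefficients.** Let $q=u\cdot u'$. The nonzero eigenvalues of $\Delta_u\Delta_{u'}$ are squares of eigenvalues of
$$\begin{pmatrix}-(1-2/\kappa)q&r\\rq&0\end{pmatrix}.$$
There are at most two, each of modulus at most $\Lambda:=2q^2+2r^2|q|$. The coefficient of $\theta^j$ in $\det(I-\theta\Delta_u\Delta_{u'})^{-n/2}$ thus has modulus at most $\binom{n+j-1}j\Lambda^j\le(n\Lambda)^j$.

Averaging over $t,t'$ removes the term $j=1$ and multiplies each later term by at most $4\alpha^2$. Moreover, $4\alpha^2\sum_bn_b^j\le K^j$ for $j\ge2$. With $\zeta=K\Lambda\theta$, the bracket in (6) is therefore dominated coefficientwise by
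$$(1-\zeta)^{-1}\exp\big(\zeta^2/(1-\zeta)\big).$$
This function is below 4 at $\zeta=1/2$, so its $j$-th coefficient is at most $4\cdot2^j$.

Khintchine's inequality gives $(\mathbb E\Lambda^j)^{1/j}\le4j/d+2r^2\sqrt{j/d}$. Since $r^2=18\epsilon^2/\kappa$, the hypothesis on $K$ yields
$$\mathrm{Adv}^2\le4\sum_{j=1}^D(2K)^j\,\mathbb E\Lambda^j\le4\sum_{j\ge1}(80c)^j\le0.01$$
for small enough $c$. ∎

## Appendix G. Proof of Theorem 5

For a small constant $c$, set $\tau=\sigma/(c\epsilon)$, $\gamma=(c\epsilon)^4$ and $\lambda=\alpha\gamma^2$. Let $\varphi(r)=\min\{r^2,\tau^2\}$ and $f_w=\varphi(w\cdot x-y)/\tau^2$.

**Estimating every loss.** The vectors $\phi_w=(\sqrt{p_i}\,\mathbb E_if_w)_i$ have norm at most 1, and
$$\phi_w\cdot\phi_{w'}=\mathbb E[f_w(x,y)f_{w'}(x',y')].$$
The subgraphs of these products are defined by $O(1)$ polynomial inequalities of constant degree in $2d$ parameters. Their pseudo-dimension is therefore $O(d)$. So $\tilde O(d/\theta^2)$ pairs estimate all the inner products within $\theta$.

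Build $\Phi$ from columns $\phi_w$, with $Q$ and $\Theta$ as in (4). Both $\phi_w^\top Q\phi_w$ and $z_w=\Theta^\top\phi_w$ are functions of these inner products. With $1/\theta=\operatorname{poly}(k/\lambda)$, we know them within $\lambda$ and $\gamma/\sqrt J$ respectively, for up to $J=O(k\log(2/\lambda))$ columns.

Add a column whenever the estimate of some $\phi_w^\top Q\phi_w$ exceeds $2\lambda$. Each addition at least doubles $\det Q^{-1}$, so the process stops within $J$ steps, as in Appendix D. Then (4) gives, for every $w$,
$$\phi_w=\Phi z_w+Q\phi_w,\qquad\|z_w\|^2\le3,\qquad\|Q\phi_w\|^2\le3\lambda.$$
By the target's coordinate of this identity, $\mathbb E_0f_w$ is within $\sqrt3\gamma$ of the combination of the selected target losses with coefficients $z_w$. Hoeffding's inequality estimates the vector of those losses within $\gamma$ from $\tilde O(k/\gamma^2)$ reference samples. We thus know every $\mathbb E_0f_w$ within $O(\gamma)$. Return a $w$ whose estimated loss is within $\gamma$ of the infimum.

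**Small loss implies accuracy.** Let $a=(w-w_0)\cdot x$, and consider
$$\tfrac12\big(\varphi(a+\eta)+\varphi(a-\eta)\big)-\varphi(\eta).$$
This is always at least $-2\tau\sqrt{\varphi(a)}$. If $|\eta|\le\tau/4$, it is at least $\varphi(a)/16$: it equals $a^2$ for $|a|\le\tau/2$, and is at least $\tau^2/8-\tau^2/16$ otherwise.

Given $x$, the event $|\eta|>\tau/4$ has probability at most $16\sigma^2/\tau^2\le1/2$. With $q^2=\mathbb E_0\varphi(a)$, symmetry of the noise gives
$$\frac{q^2}{32}-\frac{32\sigma^2q}\tau\le\tau^2\,\mathbb E_0[f_w-f_{w_0}]=O(\tau^2\gamma).$$
Hence $q=O(c\epsilon\sigma)$. By (A1) and the Paley–Zygmund inequality,
$$q^2\ge\frac1{4C}\min\Big\{\tfrac12\|w-w_0\|_{\Sigma_0}^2,\ \tau^2\Big\}.$$
For small enough $c$, this forces $\|w-w_0\|_{\Sigma_0}\le\epsilon\sigma$. ∎
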